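# Sharp Oracle Convergence Rates for the Relaxed Model of Variable Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian kernel density estimators are common in machine learning, but their mean square error (MSE) normally deteriorates with the dimension $m$. The relaxed model of Oyang et al. normalizes each kernel by a free power $\alpha$ of its width. With $n$ instances, it is known to reach MSE $O(n^{-1+\eta})$ at one prescribed point, for any $\eta>0$. This paper determines exact rates for the model. As in the original theorem, the tuning is done by an oracle that knows the density.

With the original nearest neighbor widths, a fixed number $k\ge2$ of neighbors, and $\alpha$ in a compact interval around $m$, the best MSE has order exactly $n^{-1}$ at any point where the density is continuous and positive. The main theorem treats all points at once. It applies when the density is a Gaussian location mixture times a factor of Hölder–Zygmund smoothness $r$ that is bounded above and away from zero. The oracle chooses a nonrandom width function, possibly infinite in places, and a constant gain. If $m-r<\alpha<r$, a single choice is exactly unbiased on the whole space for every $n$, and its pointwise and integrated MSE are $O(n^{-1})$. This range of $\alpha$ is sharp for the class. For every other $\alpha>0$, the best rate that such choices guarantee is found, including its logarithmic factors.

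**Keywords:** kernel density estimation, variable kernel density estimation, zero bias, oracle rate, radial basis function.

## I. INTRODUCTION

Kernel density estimation approximates a density $f$ on $\mathbb R^m$ by placing a kernel at each of $n$ independent instances $s_1,\dots,s_n$ drawn from $f$. With Gaussian kernels of a common width, the usual rate of the pointwise MSE is $n^{-4/(m+4)}$, which is very slow when $m$ is large. The variable kernel estimator [5] gives each instance its own width $\sigma_i$. Oyang, Ou, Hwang, Chen and Chang [16] relaxed it further to

$$\hat f(v)=\frac1n\sum_{i=1}^n\frac{1}{(\sqrt{2\pi}\,\sigma_i)^{\alpha}}\exp\left(-\frac{\|v-s_i\|^2}{2\sigma_i^2}\right),\tag{1}$$

where $\alpha>0$ need not equal $m$, and $\sigma_i$ is proportional to the power $-1/\alpha$ of a pilot value at $s_i$. Their main theorem states that, for a given point and large $n$, some $\hat\alpha\in(m-1,m+1)$ yields MSE $O(n^{-1+\eta})$ at that point. Here $\eta>0$ can be made arbitrarily small.

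That theorem leaves three matters open. It does not reach $n^{-1}$ and has no matching lower bound. Its proof treats the pilot as a nonrandom function, although the implemented pilot is a nearest neighbor estimate. Most importantly, $\hat\alpha$ changes with the point. The theorem therefore gives no single estimator that is accurate on a region, and no bound on the integrated MSE (IMSE).

This paper addresses all three. For the implemented estimator with fixed $k\ge2$, Theorem 1 gives the exact order $n^{-1}$ at a point where $f$ is continuous and positive.

The main result, Theorem 4, lets the pilot be any nonrandom nonnegative function and allows a constant gain in (1). It concerns a class of positive densities of smoothness $r$ that includes finite normal mixtures and multivariate $t$ densities. If $m-r<\alpha<r$, one pilot and one gain give

$$E[\hat f(v)]=f(v)\quad\text{and}\quad \mathrm{MSE}[\hat f(v)]\le \frac{Cf(v)}n\qquad\text{for all }v\in\mathbb R^m,\ n\ge1.\tag{2}$$

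No gain is needed when $m<\alpha<r$. For $\alpha$ outside $(m-r,r)$, some density in the class forces a slower rate, which we determine. In particular, $\alpha=m/2$ achieves (2) with half the smoothness that the conventional exponent $\alpha=m$ requires.

Like the theorems of [16] and [17], these are oracle results. They describe what the model can achieve when its settings depend on $f$. The exponent in (2) is independent of the dimension, but the constant is not.

Section II reviews earlier results, and Section III presents the theorems. Section IV discusses their interpretation and data classification, and Section V concludes. The longer proofs are in the appendices.

## II. RELATED WORKS

Earlier work on accelerating nonnegative kernel estimators follows two main approaches.

The first cancels the bias at one point. Hazelton [11] and Sain and Scott [17] use a bandwidth that does not shrink with $n$. The resulting rate in [17] is $O(n^{-1})$ where $f$ is convex, with a separate bandwidth for each point. The theorem of [16] needs no convexity but loses a factor $n^\eta$. These are the closest predecessors of this paper. Theorem 1 has neither the convexity restriction nor the loss, and Theorem 4 also removes the tuning for each point.

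The second approach cancels finitely many terms of the bias expansion throughout a region, as in Abramson [1] and Jones, McKay and Hu [12]. Giné and Sang [9] analyze data-driven versions on bounded sets where $f$ is bounded away from zero. Their squared uniform errors are of order $(\log n/n)^{8/(m+8)}$ and, for $m=1$, $(\log n/n)^{12/13}$. Signed kernels with a common bandwidth can reach IMSE $O(n^{-1})$, but only when the characteristic function of $f$ has bounded support; see [6]. Our class has no such restriction.

The proofs borrow several ideas.

- Sampling from an integral representation to obtain squared error $O(n^{-1})$ is Maurey's argument [3]. Nguyen et al. [14] apply bounds of this type to mixtures, for smoothness at most one.
- Representing each frequency band by Gaussians of a matching width appears in Hangelbroek and Ron [10] and in Naulet and Rousseau [13]. There the centers are free and the weights are signed. In (1), the centers are drawn from $f$, and the weights are nonnegative and dictated by the widths.
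- Replacing a randomized choice by a measurable partition goes back to Dvoretzky, Wald and Wolfowitz [8]. Their theorem preserves finitely many integrals. We must preserve one integral for every $v$, and do so by passing each rounding error to finer scales.
- The nearest neighbor variance bounds use the Efron–Stein inequality [4], Stone's cone lemma [7], and a shielding argument of the kind used by Avram and Bertsimas [2].

## III. CONVERGENCE RATES OF THE RELAXED MODEL

Let $g_a(v)=a^{-m}\exp(-\pi\|v\|^2/a^2)$. This is a probability density with Fourier transform $\exp(-\pi a^2\|\xi\|^2)$. Putting $a_i=\sqrt{2\pi}\,\sigma_i$, we write the model as

$$\hat f(v)=\frac{\kappa}{n}\sum_{i=1}^n a_i^{\,m-\alpha}g_{a_i}(v-s_i),\qquad a_i=b\,Y_i^{-1/\alpha},\tag{3}$$

where

1) $Y_i\ge0$ is the pilot value at $s_i$, and the $i$-th term is zero if $Y_i=0$;
2) $b>0$ is the smoothing parameter;
3) $\kappa>0$ is a constant gain, equal to $1$ in (1).

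The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$ or $v$. We write $x\asymp y$ for $cy\le x\le Cy$.

We begin with the pilot implemented in [16],

$$Y_i=\frac{k+1}{nV_mR_k(s_i)^m}.\tag{4}$$

Here $V_m$ is the volume of the unit ball, and $R_k(s_i)$ is the distance from $s_i$ to the $k$-th closest other instance. By translation, we may take the point of interest to be the origin.

**Theorem 1.** Let $f$ be continuous at $0$ with $f(0)>0$. Use (3) and (4) with $\kappa=1$ and a fixed $k\ge2$.

(a) For every $\delta\in(0,1/2]$ there is $b_0>0$ with the following property. For each fixed $b\le b_0$ and all large $n$, some $\hat\alpha\in(m-\delta,m+\delta)$ gives $E[\hat f(0)]=f(0)$ and $\mathrm{MSE}[\hat f(0)]\le C/n$.

(b) For every compact interval $I\subset(0,\infty)$ and all large $n$,

$$\inf_{\alpha\in I,\ b>0}\mathrm{MSE}[\hat f(0)]\ge c/n.$$

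*Proof.* See Appendix A. $\square$

To treat all points together, we let $Y_i$ be a nonrandom function of $s_i$, as in the analysis of [16]. We now allow the oracle to choose this function, which need not approximate $f$. Equivalently, $a_i=a(s_i)$ for a Borel *width rule* $a:\mathbb R^m\to(0,\infty]$. A width rule together with a gain is called a *design*.

Fix a smooth even function $\chi$ that equals $1$ for $\|\xi\|\le1$ and $0$ for $\|\xi\|\ge2$. Let $S_j$ be convolution with the function whose Fourier transform is $\chi(2^{-j}\xi)$. For $r>0$, the Hölder–Zygmund norm is

$$\|u\|_r=\|u\|_\infty+\sup_{j\ge0}2^{jr}\|u-S_ju\|_\infty .$$

For noninteger $r$ it is equivalent to the usual Hölder norm. By Taylor's formula, $\|u\|_r\le C\max_{|\nu|\le N}\|\partial^\nu u\|_\infty$ for every integer $N\ge r$.

Let $\mathcal D_r$ be the class of densities of the form

$$f=wu,\qquad w=g_A*\mu,\qquad \inf u>0,\qquad \|u\|_r<\infty,\tag{5}$$

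where $A>0$ and $\mu$ is any probability measure.

Finite mixtures of nondegenerate normal densities belong to every $\mathcal D_r$, with $u=1$. A positive density also belongs to $\mathcal D_r$ if $|\partial^\nu f|\le Cf$ for all $|\nu|\le N$, where $N\ge r$. Indeed, $\log f$ is then Lipschitz, so $w=g_1*f$ satisfies $w\asymp f$ and $|\partial^\nu w|\le Cw$. Hence $f/w$ has bounded derivatives up to order $N$. This covers the multivariate $t$ densities.

The next theorem bounds the bias and variance of a rule whose finite widths range from about $2^{-j_0}$ down to about $2^{-J}$.

**Theorem 2.** Let $f\in\mathcal D_r$ and $\alpha>0$. There are an integer $j_*\ge0$ and constants $C_0,C$ with the following property. Let $j_0\ge j_*$ be an integer, let $J\ge j_0$ be an integer or $\infty$, and put

$$\Psi_\gamma=2^{j_0\gamma}+\sum_{j_0<j\le J}2^{j(\gamma-r)}.$$

For every finite $\kappa\ge C_0\Psi_{m-\alpha}$ there is a width rule such that, for all $n$ and $v$,

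$$|E[\hat f(v)]-f(v)|\le C2^{-Jr}f(v),\qquad \mathrm{Var}[\hat f(v)]\le \frac{C\kappa\Psi_\alpha f(v)}{n}.$$

When $J=\infty$, the bias is zero.

*Proof.* See Appendix B. $\square$

To state the resulting rate, put $\theta=\min(1,m/\alpha)$ and

$$d=\theta(\alpha-r)_++(m-\alpha-r)_+,\qquad \ell=\theta\,\mathbf 1\{r=\alpha\}+\mathbf 1\{r=m-\alpha\},$$

$$\rho_n=\left(\frac{(\log n)^{\ell}}{n}\right)^{2r/(2r+d)}.\tag{6}$$

Thus $d$ takes the place of the dimension in the classical nonparametric rate. We have $d=\ell=0$ exactly when $m-r<\alpha<r$.

In the proofs, $\rho_n$ arises from the quantities

$$\Phi_\gamma(J)=\sum_{j=0}^J2^{j(\gamma-r)},\qquad \Sigma(J)=\Phi_\alpha(J)^\theta\,\Phi_{m-\alpha}(J)\asymp2^{dJ}(1+J)^\ell .$$

Let $J_n$ be an integer nearest to $-(\log_2\rho_n)/(2r)$. For large $n$ we have $J_n\asymp\log n$, and therefore

$$2^{-2rJ_n}\asymp \Sigma(J_n)/n\asymp\rho_n.\tag{7}$$

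The lower bounds use the risk $\mathcal R=\int \mathrm{MSE}[\hat f(v)]\,g_2(v)\,dv$. Since $g_2$ is a density bounded by $1$, $\mathcal R$ is at most the IMSE and at most $\sup_v\mathrm{MSE}[\hat f(v)]$.

**Theorem 3.** Let $r>0$.

(a) For every $f\in\mathcal D_r$ there is $c>0$ such that $\mathcal R\ge c/n$ for all $n$, all $\alpha>0$, and all designs.

(b) There is one density $f_r\in\mathcal D_r$ with the following property. For every $\alpha>0$ there is $c>0$ such that, for all large $n$, every design has $\mathcal R\ge c\rho_n$.

*Proof.* See Appendix C. $\square$

**Theorem 4 (main theorem).** Let $m\ge1$, $r>0$, $\alpha>0$ and $f\in\mathcal D_r$.

(a) If $m-r<\alpha<r$, there is a design, independent of $n$ and $v$, that satisfies (2). Its IMSE has order exactly $n^{-1}$. If $m<\alpha<r$, one can take $\kappa=1$.

(b) For any $\alpha$ and each large $n$, there is a design with $\mathrm{MSE}[\hat f(v)]\le C\rho_nf(v)$ for all $v$.

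(c) For $f=f_r$, the infimum over designs of the IMSE has order $\rho_n$. So does the infimum of $\sup_v\mathrm{MSE}[\hat f(v)]$.

Consequently, under either criterion, designs with a fixed exponent $\alpha$ attain $O(n^{-1})$ for every $f\in\mathcal D_r$ if and only if $m-r<\alpha<r$. Such an exponent exists if and only if $r>m/2$.

*Proof.* (a) Take $J=\infty$ in Theorem 2. Both $\Psi_\alpha$ and $\Psi_{m-\alpha}$ are finite, which gives (2). Integrating over $v$ and applying Theorem 3(a) gives the order of the IMSE. If $\alpha>m$, then $\Psi_{m-\alpha}\to0$ as $j_0\to\infty$, so $\kappa=1$ is allowed for large $j_0$.

(b) Take $J=J_n$ and $\kappa=C_0\Psi_{m-\alpha}$. Since $f$ is bounded, Theorem 2 and (7) reduce the claim to finding $j_0$ with $\Psi_{m-\alpha}\Psi_\alpha\le C\Sigma(J)$.

For $\alpha\le m$, take $j_0=j_*$. For $\alpha>m$, take the least $j_0\ge j_*$ with $2^{j_0\alpha}\ge\Phi_\alpha(J)$. Then $j_0\le J$ for large $n$, because $\Phi_\alpha(J)=o(2^{J\alpha})$. Moreover,

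$$\Psi_{m-\alpha}\Psi_\alpha\le C\,2^{j_0(m-\alpha)}2^{j_0\alpha}\le C\,\Phi_\alpha(J)^{m/\alpha}\le C\Sigma(J).$$

(c) Combine (b) with Theorem 3(b). The final assertion follows because $n\rho_n$ is bounded exactly when $d=\ell=0$. $\square$

## IV. IMPLEMENTATION ISSUES AND DATA CLASSIFICATION

TABLE 1 shows the effect of relaxing the exponent. Both columns allow a free gain. The column for $\alpha=m$ is therefore also a lower bound, at $f_r$, for the conventional variable kernel estimator with any nonrandom width rule.

TABLE 1. OPTIMAL ORACLE RATES FOR THE CLASS $\mathcal D_r$.

| Smoothness | $\alpha=m$ | $\alpha=m/2$ |
|---|---|---|
| $r<m/2$ | $n^{-2r/(m+r)}$ | $n^{-2r/m}$ |
| $r=m/2$ | $n^{-2/3}$ | $(\log n)^2/n$ |
| $m/2<r<m$ | $n^{-2r/(m+r)}$ | $1/n$ |
| $r=m$ | $(\log n)/n$ | $1/n$ |
| $r>m$ | $1/n$ | $1/n$ |

The conventional estimator, with $\alpha=m$ and $\kappa=1$, cannot be unbiased everywhere for any density with a finite mean. If it were, integrating over $v$ would show that $a(s_1)$ is finite almost surely. Then $s_1+a(s_1)Z$ would have the same law as $s_1$, where $Z$ is independent with density $g_1$. This contradicts the strict Jensen inequality for $x\mapsto\sqrt{1+\|x\|^2}$.

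When $\alpha\ne m$, the gain is only a choice of the unit of length. Multiplying all coordinates and widths by $L$, applying (1), and converting the density back gives (3) with $\kappa=L^{m-\alpha}$.

Infinite widths can be avoided at an arbitrarily small cost in bias. Replacing them by a finite value $\bar a$ changes $\hat f$ by at most $\kappa\bar a^{-\alpha}$ uniformly, and by at most $\kappa\bar a^{m/2-\alpha}$ in $L^2$. Letting $\bar a$ grow fast enough with $n$ preserves the rate of $\sup_v\mathrm{MSE}$. It also preserves the rate of the IMSE when $\alpha>m/2$.

The dependence on $f$ cannot be removed in general. Estimators computed from the data alone obey the minimax bound $n^{-2r/(2r+m)}$ for the pointwise MSE over Hölder balls [18]. The design of Theorem 4(a) is nevertheless stable. Suppose it is built for $f$, while the instances come from a density $f^*$ with $|f^*/f-1|\le\varepsilon\le1$. Since the kernels are nonnegative, their first two moments change by factors in $[1-\varepsilon,1+\varepsilon]$. Hence

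$$E[(\hat f(v)-f^*(v))^2]\le4\varepsilon^2f(v)^2+Cf(v)/n .$$

Finally, consider finitely many classes with known priors $p_l$ and densities $f_l$ covered by Theorem 4(a). Build each $\hat f_l$ from $n_l$ instances with its oracle design, and predict the class that maximizes $p_l\hat f_l(v)$. At each $v$, the true value of $p_lf_l(v)$ for the predicted class falls short of the maximum by at most $\sum_lp_l|\hat f_l(v)-f_l(v)|$. By (2), the expected error rate exceeds the Bayes error by at most

$$C\sum_l n_l^{-1/2}\int\sqrt{f_l(v)}\,dv .$$

When these integrals are finite, as they are for finite normal mixtures, the exponent is again independent of the dimension.

## V. CONCLUSION

With oracle tuning and fixed $k\ge2$, the nearest neighbor form of the relaxed model has pointwise MSE of order $n^{-1}$ at any point where the density is continuous and positive. With an oracle design, the model is unbiased and attains this order at all points simultaneously, provided that $f\in\mathcal D_r$ and $m-r<\alpha<r$. Equation (6) gives the optimal rate for the class at every other exponent.

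The lower bounds of Theorem 3 concern widths that depend only on their own instance. The corresponding question for widths that depend arbitrarily on the whole sample is not addressed here.

## APPENDIX A

*Proof of Theorem 1.*

Let $\alpha$ range over a compact interval $I\subset(0,\infty)$ with maximum $\bar\alpha$. For part (a), take $I=[m-\delta,m+\delta]$. All constants are uniform over $I$, and they depend on $b$ only where indicated. Fix $r_0>0$ such that $f(0)/2\le f\le2f(0)$ on the ball $B(0,2r_0)$.

We have $\hat f(0)=F/n$, where

$$F=\sum_{i=1}^nG(s_i,Y_i),\qquad G(z,y)=b^{-\alpha}y\exp(-\pi\|z\|^2y^{2/\alpha}/b^2).$$

Since $x^\alpha e^{-\pi x^2}$ is bounded for $x\ge0$,

$$G(z,y)\le\min\{b^{-\alpha}y,\ C\|z\|^{-\alpha}\}.\tag{8}$$

Put $H_i=\min\{Y_i,\,1+\|s_i\|^{-\bar\alpha}\}$. Then

$$G(s_i,y)\le C\max(1,b^{-\alpha})H_i\qquad\text{for }0\le y\le Y_i.\tag{9}$$

**Step 1: the pilot.** Let $\|z\|\le r_0$ and $y\ge1$. Given $s_1=z$, the event $Y_1>y$ requires $k$ other instances in the ball about $z$ of volume $(k+1)/(ny)$. For large $n$, a union bound shows that this has probability at most $Cy^{-k}\le Cy^{-2}$. Therefore

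$$E[H_1^2\mid s_1=z]\le C\bigl(1+\log(1+\|z\|^{-\bar\alpha})\bigr).$$

The right side is integrable near the origin, and $H_1$ is bounded when $\|s_1\|>r_0$. Thus

$$E[H_1^2]\le C.\tag{10}$$

At each Lebesgue point $z$ of $f$, the number of other instances in the ball about $z$ of volume $x/n$ converges in law to a Poisson variable with mean $xf(z)$. Hence $(s_1,Y_1)$ converges in law to $(Z,f(Z)W)$. Here $Z$ has density $f$, and $(k+1)/W$ is an independent gamma variable of shape $k$ and scale $1$. In particular, both $Y_1$ and $1/Y_1$ are tight.

**Step 2: upper bound on the variance.** We use two standard facts.

- If $F^{(i)}$ is square integrable and does not depend on $s_i$, then $\mathrm{Var}[F]\le\sum_iE[(F-F^{(i)})^2]$ (Efron–Stein; see [4, Ch. 3]).
- In a finite subset of $\mathbb R^m$ with distinct pairwise distances, a point is among the $k$ nearest neighbors of at most $C_mk$ other points (Stone; see [7, Chs. 5 and 11]).

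Obtain $F^{(n)}$ by deleting $s_n$ and recomputing the neighbor distances, keeping the constant in (4) unchanged. Deletion cannot increase any $Y_i$. It changes $Y_i$ only if $s_n$ is among the $k$ nearest neighbors of $s_i$. Let $I_i$ be the indicator of that event. By (9), Stone's lemma and the Cauchy–Schwarz inequality,

$$(F-F^{(n)})^2\le C_b\Bigl(H_n^2+\sum_{i<n}I_iH_i^2\Bigr).$$

Symmetry gives $E[I_iH_i^2]=kE[H_1^2]/(n-1)$. By (10), $\mathrm{Var}[F]\le C_bn$, so $\mathrm{Var}[\hat f(0)]\le C_b/n$.

**Step 3: zero bias.** For fixed $b$ and $\alpha$, (9) and (10) give uniform integrability. Therefore

$$E[\hat f(0)]\to M(\alpha,b):=E[G(Z,f(Z)W)].$$

Since $E\|Z\|^{-(m-\delta)}<\infty$, (8) and dominated convergence give $M(m-\delta,b)\to0$ as $b\to0$. Restricting the expectation to $\|Z\|\le b$ and $1\le W\le2$ gives $M(m+\delta,b)\ge cb^{-\delta}$ for $b\le r_0$.

Thus, for every small fixed $b$ and all large $n$, the bias is negative at $\alpha=m-\delta$ and positive at $\alpha=m+\delta$. It is continuous in $\alpha$ by (9) and dominated convergence, so it vanishes at some $\hat\alpha$ in between. Together with Step 2, this proves (a).

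**Step 4: reduction of (b).** For $b\ge1$ we have $G(s_1,Y_1)\le\min\{b^{-\alpha}Y_1,CH_1\}$. Tightness and (10) give $b_1$ such that $E[\hat f(0)]\le f(0)/2$ whenever $b\ge b_1$.

For $\alpha\le m/2$, the variable $G(s_1,Y_1)$ is dominated by the integrable variable $C(1+\|s_1\|^{-m/2})$. As $b\to0$, it tends to zero in probability, uniformly in large $n$ and in $\alpha$, by the tightness of $Y_1$ and $1/Y_1$. So there is $b_2>0$ such that $E[\hat f(0)]\le f(0)/2$ whenever $b\le b_2$ and $\alpha\le m/2$.

In these two cases the squared bias proves (b). In all remaining cases, $b\le b_1$ and $b^{m-2\alpha}\ge c$. It therefore suffices to show that

$$\mathrm{Var}[F]\ge cn\,b^{m-2\alpha}\qquad\text{for }b\le b_1.\tag{11}$$

**Step 5: proof of (11).** Take a grid of cubes of side $t=n^{-1/m}$, one of them centered at the origin, and keep those inside $B(0,2r_0)$. Divide each cube $Q$ into $L^m$ equal cells, where $L>3+2\sqrt m$ is a fixed odd integer. Let $Q^\circ$ be the central cell.

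Call $Q$ *good* if $Q^\circ$ and every cell touching the boundary of $Q$ contain exactly $k+1$ instances each, and its other cells are empty. Each cell has probability of order $1/n$. The multinomial formula therefore shows that $Q$ is good with probability at least $c$.

In a good cube, the gap between $Q^\circ$ and the boundary cells exceeds the diameter of a cell. So each instance in $Q^\circ$ has its $k$ nearest neighbors in $Q^\circ$. Conversely, no instance $x\notin Q^\circ$ has one of its $k$ nearest neighbors in $Q^\circ$. If $x$ lies in a boundary cell, the other $k$ instances of that cell are closer. If $x$ lies outside $Q$, the segment from $x$ to a point of $Q^\circ$ enters $Q$ through a boundary cell, and all $k+1$ instances of that cell are closer to $x$ than that point is.

Condition on the cell containing each instance, and on the positions of all instances outside the central cells of good cubes. Then $F$ is a constant plus $\sum_{Q\text{ good}}X_Q$, where the $X_Q$ are independent. Each $X_Q$ is the sum of $G$ over $k+1$ independent points of $Q^\circ$, whose density is within a factor $4$ of the uniform density.

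With probability at least $c$, these points are pairwise at least $ct$ apart. Their pilot values are then at most a constant $y_0$, and

$$X_Q\le x_0:=(k+1)y_0b^{-\alpha}.$$

Choose a constant $y_1\ge4(k+1)y_0$ so large that $Y_i\ge y_1$ implies $R_k(s_i)\le t/(2L)$. Wherever the first point $z$ lies in $Q^\circ$, one orthant of the ball $B(z,t/(2L))$ lies in $Q^\circ$. Given $z$, its pilot value therefore belongs to $[y_1,2y_1]$ with probability at least $c$. If also $\|z\|\le\varepsilon b$, for a sufficiently small constant $\varepsilon\le r_0/b_1$, then $X_Q\ge y_1b^{-\alpha}/2\ge2x_0$. Comparing two independent copies of $X_Q$ gives

$$\mathrm{Var}[X_Q]\ge x_0^2\,\Pr(X_Q\le x_0)\Pr(X_Q\ge2x_0)\ge c\,b^{-2\alpha}\,n\operatorname{vol}\bigl(Q^\circ\cap B(0,\varepsilon b)\bigr).$$

The central cells occupy at least a fixed fraction of $B(0,\varepsilon b)$. For $\varepsilon b\le2\sqrt m\,t$ the cell at the origin suffices, and otherwise one counts the cubes contained in the ball. Summing the conditional variances and taking expectations proves (11). $\square$

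## APPENDIX B

*Proof of Theorem 2.*

Write $f=wu$ as in (5), and let $P$ be the measure with density $f$. Indices run from $j_0$ to $J$. Put $t_j=2^{-j}$, $\omega_{j_0}=1$, and $\omega_j=2^{-jr}$ for $j>j_0$, so that $\Psi_\gamma=\sum_j2^{j\gamma}\omega_j$. Except in the qualitative continuity argument of Step 3, constants do not depend on $j$, $j_0$, $J$ or $\kappa$.

**Step 1: a nonnegative expansion of $u$.** Let $\eta_j$ have Fourier transform $\chi(2^{-j-1}\xi)\exp(\pi4^{-j}\|\xi\|^2)$. These functions are dilates of one Schwartz function of integral $1$, so they have a common $L^1$ norm. For a bounded function $e$, define

$$D_{l,l}e=\eta_l*S_le,\qquad D_{l,j}e=\eta_j*(S_j-S_{j-1})e\quad(j>l).$$

The Fourier transform of $g_{t_j}*\eta_j$ equals $1$ on the supports of the multipliers of $S_j$ and $S_{j-1}$. Hence

$$\sum_{j=l}^Ng_{t_j}*D_{l,j}e=S_Ne.\tag{12}$$

The definition of the norm gives

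$$\|D_{l,l}e\|_\infty\le C\|e\|_r,\qquad\|D_{l,j}e\|_\infty\le C2^{-jr}\|e\|_r\quad(j>l).\tag{13}$$

Choose $C_1$ such that $\|D_{l,j}u\|_\infty\le(C_1-1)2^{-jr}$ for all $j>l$, and set

$$\phi_{j_0}=D_{j_0,j_0}u-C_1\sum_{j=j_0+1}^\infty2^{-jr},\qquad \phi_j=D_{j_0,j}u+C_12^{-jr}\quad(j>j_0).$$

The operators $D_{l,l}$ form an approximate identity, and $u$ is uniformly continuous. Thus $D_{l,l}u\to u$ uniformly. Since $\inf u>0$, we can choose $j_*$ so that $\phi_{j_0}\ge0$ whenever $j_0\ge j_*$. We also have $\phi_j\ge2^{-jr}$ for $j>j_0$, and there is $C_2$ with $\phi_j\le(C_2-1)\omega_j$ for all $j$. By (12),

$$\Bigl\|u-\sum_{j=j_0}^Ng_{t_j}*\phi_j\Bigr\|_\infty\le C2^{-Nr}.\tag{14}$$

**Step 2: multiplication by $w$.** Completing the square gives, with $\lambda=1+t^2/A^2$,

$$g_A(v-y)\,g_t(v-x)=g_{A\sqrt\lambda}(x-y)\;g_{t/\sqrt\lambda}\Bigl(v-y-\frac{x-y}{\lambda}\Bigr).\tag{15}$$

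Put $\lambda_j=1+t_j^2/A^2$ and $\tau_j=t_j/\sqrt{\lambda_j}$. Then $\tau_j\asymp2^{-j}$ and $\tau_j<A$. The numbers $\tau_j$ will be the finite values of the width rule.

Let $\psi$ be a Borel function with $0\le\psi\le C_2\omega_j$. Integrate (15) against $\psi(x)\,dx\,d\mu(y)$ and substitute $x=y+\lambda_j(z-y)$. This gives $w\cdot(g_{t_j}*\psi)=g_{\tau_j}*\Lambda$, where

$$\Lambda(z)=\int g_{A/\sqrt{\lambda_j}}(z-y)\,\psi\bigl(y+\lambda_j(z-y)\bigr)\,d\mu(y).$$

Since $g_{A/\sqrt{\lambda_j}}\le\lambda_j^{m/2}g_A$, we have $0\le\Lambda\le C\omega_jw$. Define

$$T_jp(v)=\kappa\tau_j^{m-\alpha}\int g_{\tau_j}(v-z)\,p(z)\,dP(z).$$

The function $p=\Lambda/(\kappa\tau_j^{m-\alpha}f)$ then satisfies

$$T_jp=w\cdot(g_{t_j}*\psi),\qquad 0\le p\le q_j:=C_3\kappa^{-1}2^{j(m-\alpha)}\omega_j,\tag{16}$$

where $C_3$ does not depend on $\psi$. Set $C_0=4C_3$. The hypothesis on $\kappa$ gives $\sum_jq_j\le1/4$.

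One can view $p(z)$ as a probability of assigning width $\tau_j$ to an instance at $z$. The next two steps replace these probabilities by indicators of disjoint sets.

**Step 3: reserving a set for each width.** Put $\varepsilon_j=\varepsilon2^{-j(r+1)}$, where the constant $\varepsilon\in(0,1]$ is fixed in Step 4. Consider the function-valued map

$$k_j(z)=\kappa\tau_j^{m-\alpha}\,g_{\tau_j}(\cdot-z)/w .$$

We claim that $k_j$ is continuous for the norm $\|\cdot\|_r$. For each $\delta\in(0,1)$ and each multi-index $\nu$, we have $|\partial^\nu g_A|\le Cg_A^{1-\delta}$. Jensen's inequality gives $|\partial^\nu w|\le Cw^{1-\delta}$. As $w$ is bounded, it follows that $|\partial^\nu(1/w)|\le Cw^{-1-|\nu|\delta}$. Also,

$$w(v)\ge c\exp\bigl(-\pi(\|v\|+R)^2/A^2\bigr)$$

for any $R$ with $\mu(B(0,R))>0$. Since $\tau_j<A$ and $\delta$ is arbitrary, every derivative of $k_j(z)(v)$ in $(v,z)$ is bounded for $v\in\mathbb R^m$ and $z$ in a bounded set. The claim follows.

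There is therefore a countable Borel partition $\mathcal Q_j$ of $\mathbb R^m$ such that $\|k_j(z)-k_j(z')\|_r\le\varepsilon_j$ whenever $z$ and $z'$ lie in the same cell. It has the following property:

$$|p|\le1\ \text{ and }\ \int_Qp\,dP=0\ \text{ for all }Q\in\mathcal Q_j\quad\Longrightarrow\quad\|T_jp/w\|_r\le\varepsilon_j.\tag{17}$$

Indeed, choosing points $z_Q\in Q$, we have $T_jp/w=\sum_Q\int_Q(k_j(z)-k_j(z_Q))\,p(z)\,dP(z)$, and Minkowski's inequality applies.

Since $P$ has no atoms, we can choose Borel sets $B_j$ successively so that $P(B_j\cap Q)=2q_jP(Q)$ for every cell $Q$ of the common refinement of the partitions $\mathcal Q_l$ with $l\le j$ and $\{B_l,B_l^c\}$ with $l<j$. The sets $U_j=B_j\setminus\bigcup_{l>j}B_l$ are disjoint. For $Q\in\mathcal Q_j$ they satisfy

$$P(U_j\cap Q)\ge2q_j\Bigl(1-2\sum_{l>j}q_l\Bigr)P(Q)\ge q_jP(Q).\tag{18}$$

**Step 4: passing errors to finer scales.** We construct, by induction on $j$, Borel sets $\Omega_j\subset U_j$ and functions $e_j$ with $\|e_j\|_r\le\varepsilon_j$. Given those with smaller index, put

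$$\psi_j=\phi_j+\sum_{l=j_0}^{j-1}D_{l+1,j}e_l .$$

By (13), the $l$-th summand is bounded by $C\varepsilon2^{-l}2^{-jr}$, including when $l=j-1$. Fix $\varepsilon$ so small that the whole sum is bounded by $2^{-jr}$. This choice depends only on $r$ and the constant in (13). The sum is empty for $j=j_0$, so $0\le\psi_j\le C_2\omega_j$ in all cases.

Let $p_j$ be the function that (16) provides for $\psi_j$. By (18) and the absence of atoms, there is $\Omega_j\subset U_j$ with $P(\Omega_j\cap Q)=\int_Qp_j\,dP$ for all $Q\in\mathcal Q_j$. Define $e_j=T_j(p_j-\mathbf 1_{\Omega_j})/w$. Then (17) gives $\|e_j\|_r\le\varepsilon_j$, which completes the induction. By construction,

$$T_j\mathbf 1_{\Omega_j}=w\cdot(g_{t_j}*\psi_j-e_j)\le C\omega_jw.\tag{19}$$

**Step 5: bias and variance.** Set $a(z)=\tau_j$ on $\Omega_j$, and $a(z)=\infty$ outside all these sets. Then $E[\hat f]=\sum_jT_j\mathbf 1_{\Omega_j}$. For every finite $N$ with $j_0\le N\le J$, equations (12) and (19) give

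$$\frac1w\sum_{j=j_0}^NT_j\mathbf 1_{\Omega_j}=\sum_{j=j_0}^Ng_{t_j}*\phi_j+\sum_{l=j_0}^{N-1}(S_Ne_l-e_l)-e_N .$$

We have $\|S_Ne_l-e_l\|_\infty\le2^{-Nr}\varepsilon_l$ and $\|e_N\|_\infty\le2^{-Nr}$. By (14), the right side is within $C2^{-Nr}$ of $u$. Take $N=J$, or let $N\to\infty$ if $J=\infty$. Since $w\le Cf$, this proves the bias bound.

A kernel centered in $\Omega_j$ has height $\kappa\tau_j^{-\alpha}$. Bounding the variance by the second moment and using (19), we obtain

$$n\,\mathrm{Var}[\hat f(v)]\le\sum_j\kappa\tau_j^{-\alpha}\,T_j\mathbf 1_{\Omega_j}(v)\le C\kappa\Psi_\alpha f(v).\qquad\square$$

## APPENDIX C

*Proof of Theorem 3.*

Fix a design, and assume without loss of generality that $\mathcal R<\infty$. Write $a=a(s_1)$ and $K(v)=\kappa a^{m-\alpha}g_a(v-s_1)$, with $K=0$ if $a=\infty$. Put $\bar f=E[K]$, and let $\|\cdot\|_*$ be the norm of $L^2(g_2(v)\,dv)$. Since the MSE equals $(\bar f-f)^2+\mathrm{Var}[K]/n$,

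$$\mathcal R\ge\|\bar f-f\|_*^2,\qquad n\mathcal R\ge E\|K-f\|_*^2.\tag{20}$$

**Part (a).** Let $\Delta(z)$ be the $\|\cdot\|_*$-distance from $f$ to the set of functions $v\mapsto\exp(x-y\|v-z\|^2)$ with $x\in\mathbb R$ and $y\ge0$. The closure of this set contains $0$. Also, $\Delta$ is upper semicontinuous and hence measurable. By (20), $n\mathcal R\ge E[\Delta(s_1)^2]$.

If $\Delta(z)=0$, a sequence of these functions converges almost everywhere to $f>0$. Taking logarithms shows that $\log f(v)=x-y\|v-z\|^2$ for some $x$ and $y$. Integrability forces $y>0$, so $z$ is the unique mode of $f$. Thus $\Delta$ vanishes at no more than one point, and $E[\Delta(s_1)^2]$ is a positive constant that depends only on $f$.

**Part (b).** If $\Sigma(J)$ is bounded, then $\rho_n=1/n$ and (a) applies. We may therefore assume that $\Sigma(J)\to\infty$. Using a Weierstrass series, define

$$f_r(v)=c_0\,g_1(v)\Bigl(1+\frac{1-2^{-r}}2\sum_{l=0}^\infty2^{-lr}\cos(2\pi2^lv_1)\Bigr),$$

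where $v_1$ is the first coordinate and $c_0$ is the normalizing constant. The factor in parentheses lies in $[1/2,3/2]$. The operator $S_j$ removes exactly its terms with $l>j$. Hence $f_r\in\mathcal D_r$.

Let $\zeta_j(v)=g_1(v)\cos(2\pi2^jv_1)$. The Fourier transform of $g_1^2$ is positive, so every term in the expansion of $\int f_r\zeta_j$ is nonnegative. The term $l=j$ gives $\int f_r\zeta_j\ge c2^{-jr}$.

Put $J=J_n$, and let $\varepsilon>0$ be a small constant. If $\mathcal R>\varepsilon^22^{-2Jr}$, then (7) finishes the proof. Otherwise, (20) and $g_1\le2^mg_2$ give $\int|\bar f-f_r|\,g_1\le2^m\varepsilon2^{-Jr}$. For small $\varepsilon$, it follows that

$$\int\bar f g_1\le C,\qquad\int\bar f\zeta_j\ge c2^{-jr}\quad(0\le j\le J).\tag{21}$$

We now show that (21) forces the design to use narrow kernels. Put

$$W=\int Kg_1=\kappa a^{m-\alpha}g_{\sqrt{1+a^2}}(s_1),$$

with $W=0$ if $a=\infty$. Then $E[W]\le C$. By (15), $Kg_1$ is $W$ times a translate of $g_{a/\sqrt{1+a^2}}$. Therefore

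$$\Bigl|\int K\zeta_j\Bigr|\le W\exp\Bigl(-\pi4^j\frac{a^2}{1+a^2}\Bigr).$$

The event $a>1$ contributes at most $C\exp(-\pi4^j/2)$ to the expectation of this bound. So there is a constant $j_1$, independent of the design and of $n$, such that

$$E\bigl[W\exp(-\pi4^ja^2/2);\ a\le1\bigr]\ge c2^{-jr}\qquad(j_1\le j\le J).\tag{22}$$

Take $n$ so large that $J\ge j_1$, and define $M_\gamma=E[Wa^{-\gamma};\,a\le1]$ for real $\gamma$. For $\gamma>0$,

$$\sum_{j\ge0}2^{j\gamma}\exp(-\pi4^ja^2/2)\le Ca^{-\gamma}.$$

Multiplying (22) by $2^{j\gamma}$ and summing over $j$ gives

$$M_\gamma\ge c\,\Phi_\gamma(J).\tag{23}$$

This also holds for $\gamma=0$, by (22) with $j=j_1$, because $\Phi_0$ is bounded.

Since $g_{\sqrt{1+a^2}}\le1$, we have $M_{m-\alpha}\le\kappa$. On the event $a\le1$,

$$\|K\|_*^2=2^{-m/2}\kappa^2a^{m-2\alpha}g_{\sqrt{4+a^2/2}}(s_1)\ge c\,\kappa\,a^{-\alpha}W.$$

Together these give

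$$E\|K\|_*^2\ge c\,\kappa M_\alpha\ge c\,M_{m-\alpha}M_\alpha.\tag{24}$$

If $\alpha\le m$, then (23) shows that the right side of (24) is at least $c\Sigma(J)$.

If $\alpha>m$, Hölder's inequality gives $M_0^{2\alpha-m}\le M_{m-\alpha}^{\alpha}M_\alpha^{\alpha-m}$. Since $M_0\ge c$ and $\Phi_{m-\alpha}$ is bounded,

$$M_{m-\alpha}M_\alpha\ge c\,M_\alpha^{m/\alpha}\ge c\,\Sigma(J).$$

In both cases, (20) and (24) yield

$$n\mathcal R\ge\tfrac12E\|K\|_*^2-\|f_r\|_*^2\ge c\,\Sigma(J_n)-C.$$

As $\Sigma(J_n)\to\infty$, equation (7) gives $\mathcal R\ge c\rho_n$ for all large $n$. $\square$
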